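# At small error, privacy and space are equivalent for distance-sensitive set representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the optimal privacy parameter of a distance-sensitive set representation in terms of the space that the same task needs without privacy. Consider any metric, or any other near/far relation, on at most $2^d$ points. Let $b^*$ be the least number of bits per key with which a non-private filter, given public randomness, stores sets of every size up to $k$ with per-query error $\alpha$. For $\alpha,\delta\le 1/d$, we prove that the least $\varepsilon$ admitting an $(\varepsilon,\delta)$-differentially private representation is $\Theta(b^*+\log(1/\alpha))$, with absolute constants. The upper bound holds with $\delta=0$ and $O(\varepsilon k)$ bits. For larger $\alpha\le1/4$, the upper bound loses a factor $O(\log d/\log(1/\alpha))$, and we construct metric spaces in which this loss is necessary. The results are information-theoretic: the private representation is not computationally efficient.

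**Keywords**

differential privacy, distance-sensitive filters, set representations, compression

## 1. Introduction

A distance-sensitive filter stores a set $S$ of at most $k$ keys. It should accept queries within distance $r$ of $S$ and reject queries at distance more than $cr$, erring on each with probability at most $\alpha$. If the filter is published, it has two costs: its number of bits per key and its differential privacy (DP) parameter $\varepsilon$.

For exact membership over a large universe, Patel et al. [1] showed that both costs are $\Theta(\log(1/\alpha))$. Cesaretti [2] combined their mechanism with the signatures of Goswami et al. [3] to obtain a private filter for Hamming distance. When $r=O(c\log(k/\alpha))$ and $c$ is bounded away from 1, both costs of that construction are $\Theta(\log(k/\alpha))$. Cesaretti asked whether the larger $\varepsilon$ is due to the problem or to the method, whether one lower bound can cover both privacy and space, and what happens in other metrics.

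Behind these questions lies a more basic one: must the two costs agree? It is known that a purely private mechanism can be compressed. The difficulty is the other direction. A small filter may cluster its input, choose hash functions from the data, and list exceptions, so that inserting one key changes the whole encoding. Nothing in such a filter suggests that a private one exists.

**Our contribution** We show that at small error the two costs agree in every finite metric space. Let the universe have at most $2^d$ points, and let $\alpha\le1/4$ and $\delta\le1/d$. Let $b^*$ be the optimal number of bits per key without privacy. Here public randomness is free, and the rate must hold for all set sizes up to $k$. Let $\varepsilon^*_\delta$ be the optimal privacy parameter when space is unlimited. Theorem 5.9 gives

$$\varepsilon^*_\delta=\Theta\big(b^*+\log(1/\alpha)\big)\qquad\text{whenever }\alpha\le 1/d .$$

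The constants do not depend on the metric or on $r,c,k,d$. In this range of errors there are three consequences.

- Every non-private filter with $b$ bits per key, however it depends on the data, has a purely private counterpart with $\varepsilon=O(b+\log(1/\alpha))$.
- Any privacy penalty beyond $O(\log(1/\alpha))$ is necessary exactly when non-private filters pay it in space, up to a constant factor.
- Allowing $\delta=1/d$, or more than $O(\varepsilon k)$ bits, improves $\varepsilon$ by at most a constant factor.

We also find the largest possible price of privacy at higher error. It is a factor $\Theta(\log d/\log(1/\alpha))$, which at constant error is doubly logarithmic in the size of the universe.

**Organisation** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 builds the private filter. Section 5 analyses it, proves the converse and the separation, and states the main theorem. Section 6 lists what remains open.

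## 2. Related work

### 2.1. Filters and their privacy

Kirsch and Mitzenmacher [4] extended Bloom filters [5] to proximity queries, and Goswami et al. [3] studied the space needed when false negatives are forbidden. Indyk and Wagner [6] obtained compact nearest-neighbor sketches by clustering the data. For exact membership, Guo and Li [7] describe optimal space as a rate–distortion problem.

The private representations of [1, 2] rely on the structure of one particular problem, as does private near-neighbor counting [8]. We use the per-query error guarantee of [2, Definition 4.1]. The definition in [1] also bounds the probability that several queries fail together, which we do not.

### 2.2. Privacy and communication

McGregor et al. [9] showed that pure privacy limits mutual information and therefore permits compression. Under approximate privacy this information bound can fail for correlated inputs [10], although a version holds for independent inputs [11]. Equivalences between privacy and communication are known for purely private learning [12] and for locally private estimation [13].

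The net mechanism [14] turns short summaries into private ones. It concerns counting queries and tolerates an error of many records. A filter query, in contrast, may be decided by a single key.

### 2.3. Positioning of our work

To our knowledge, no earlier result turns an arbitrary filter into a private one with a loss independent of $k$. Our proof draws on several existing ideas.

Lemma 4.1 descends from private multiplicative weights [15]. Its closest relative is the work of Fitzsimons [16], who obtains optimal pure-DP release of linear queries by reweighting whole transcripts. We need nonlinear statistics of a subsample, and use a different weighting.

The connection between the exponential mechanism [17] and rate–distortion theory appears in Mir [18]. Our groups form a Kautz–Singleton design [19], and group testing was applied to near-neighbor search in [20]. The outer loop is a form of private boosting [21]. The converse uses the conditioning argument of correlation rounding [22].

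## 3. Preliminaries

### 3.1. Differential privacy

We write $T+x$ for $T\cup\{x\}$ and $T-x$ for $T\setminus\{x\}$. Two sets are *neighbors* if they differ by one insertion.

**Definition 3.1** ([23]). A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(S)\in\mathcal E]\le e^\varepsilon\Pr[M(S')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all neighbors $S,S'$ in its domain. When $\delta=0$ we call it $\varepsilon$-DP, or purely private.

We use adaptive composition and the Laplace mechanism. We also use the exponential mechanism: sampling in proportion to weights is $\varepsilon$-DP if each weight changes by a factor of at most $e^{\varepsilon/2}$ between neighbors.

### 3.2. Proximity problems and filters

A *proximity problem* consists of a universe $U$, a capacity $k\ge1$, and two disjoint sets of (key, query) pairs in $U\times U$, called *near* and *far*. We assume that some pair is near and that $|U|\le2^d$ for an integer $d\ge4$. In a metric space, near means distance at most $r$ and far means distance more than $cr$. A query is near a set if it is near some key of the set. It is far from the set if it is far from every key.

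**Definition 3.2.** A *filter* has public coins $\omega$, a randomized encoder and a decoder. The encoder maps each $S\subseteq U$ with $|S|\le k$ to a message in a prefix-free code. The decoder maps $\omega$ and the message to a set $A\subseteq U$ of accepted queries.

1. The filter has *error* $\alpha$ if, for every such $S$, each near query is rejected, and each far query is accepted, with probability at most $\alpha$.
2. It uses *$b$ bits per key* if its expected message length is at most $b(|S|+1)$ for every such $S$.
3. It is $(\varepsilon,\delta)$-DP if the pair consisting of $\omega$ and the message is.

Throughout, $0<\alpha\le1/4$ and $0\le\delta\le1/d$. Among filters with error $\alpha$, let $b^*$ be the infimum of the bits per key. Let $\varepsilon^*_\delta$ be the infimum of the $\varepsilon$ for which one of them is $(\varepsilon,\delta)$-DP. Put

$$B=b^*+\ln\frac1\alpha,\qquad \Lambda=1+\frac{\ln d}{\ln(1/\alpha)} .$$

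The majority vote of $h$ independent copies of a filter has error at most $(4\alpha(1-\alpha))^{h/2}\le\alpha^{h/10}$. Thus $O(\Lambda)$ copies reduce the error to any fixed power of $\alpha/d$.

### 3.3. Information theory

Entropy, mutual information and divergence are measured in nats. We use the following facts, of which (F1) and (F2) are standard [24].

**(F1)** Suppose $\mathcal D'$ minimizes $\mathrm{KL}(\cdot\|\mathcal D)$ over a closed convex set containing $\mu$. Then $\mathrm{KL}(\mu\|\mathcal D)\ge \mathrm{KL}(\mu\|\mathcal D')+\mathrm{KL}(\mathcal D'\|\mathcal D)$.

**(F2)** If $P_T$ is the law of $A$ given $T$, then $I(T;A)=\min_\pi\mathbb E\,\mathrm{KL}(P_T\|\pi)$. Also, $\ln\mathbb E_\pi e^{f}=\max_P(\mathbb E_Pf-\mathrm{KL}(P\|\pi))$, with the maximum at $P\propto\pi e^f$.

**(F3)** (Harsha et al. [25].) Suppose a finite channel has mutual information at most $C$ for every input distribution. With public coins, its output can be generated exactly from a prefix-free message whose expected length is $O(C+1)$ on every input.

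## 4. The private filter

A first attempt is to run the exponential mechanism on all encodings, scoring each by the number of keys it serves. This serves most keys, but promises nothing about a particular query. Putting extra weight on the troublesome queries does not help directly, since their identity depends on $S$.

We therefore begin by privately learning a public *model* of a sparse random subsample of $S$. The query weights are computed from the model at no further cost in privacy. They give a mechanism that works on subsamples, and we run it on overlapping groups of keys. Finally, boosting turns a guarantee for most keys into one for every key.

### 4.1. Setup

Let $c_0>0$ be a sufficiently small absolute constant, and set

$$\theta=c_0(\alpha/d)^4,\qquad \gamma=\theta^3,\qquad p=1/q,$$

where $q$ is a prime in $[\theta^{-10},2\theta^{-10}]$. The constants hidden in our error bounds will not depend on $c_0$.

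By majority vote, fix a non-private filter $\mathsf F$ with error $\theta^{13}$ and $b$ bits per key, where $1\le b=O(\Lambda(b^*+1))$. Let $\mu_S$ be the law of the subsample that keeps each key of $S$ independently with probability $p$. A *test* is a function $f:2^U\to[0,1]$. An *$n$-model* is a distribution on subsets of $U$ of size at most $n$.

### 4.2. A private model of the subsample

In the next lemma the tests may depend on the model being tested, and the accuracy does not depend on $|S|$.

**Lemma 4.1.** *Fix $n$ and a rule that assigns at most $2^{3d}$ tests to each $n$-model. There is a $\theta$-DP algorithm that outputs an $n$-model $\mathcal D$ with the following guarantee. If $\Pr_{T\sim\mu_S}[|T|>n]\le\gamma/2$, then with probability at least $1-\theta$ every test $f$ assigned to $\mathcal D$ satisfies $|\mathbb E_{\mathcal D}f-\mathbb E_{\mu_S}f|\le\gamma$.*

*Proof.* Let $T^\circ=T$ if $|T|\le n$, and $T^\circ=\emptyset$ otherwise. For any distribution $\mathcal D$ on $2^U$, let $\mathcal D^\circ$ be the law of $T^\circ$. Assign to $\mathcal D$ the tests $T\mapsto f(T^\circ)$, where $f$ is a test of $\mathcal D^\circ$. It suffices to find a $\mathcal D$ that is accurate to $\gamma/2$ on these tests, and output $\mathcal D^\circ$.

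Put $\tau=\gamma/4$, $\sigma=\tau2^{-d}$ and $L=\ln(1/\sigma)=O(1/\theta)$. Let $\tilde\mu_S$ include each $x\in U$ independently with probability $\sigma+p\,\mathbf 1[x\in S]$. It is within total variation distance $\tau$ of $\mu_S$.

Let $\mathcal L$ be the compact convex set of distributions satisfying $\mathcal D(T)\ge\sigma\mathcal D(T')$ for all neighbors $T,T'$. It contains the uniform distribution and every $\tilde\mu_S$. For $\mathcal D\in\mathcal L$, define the score

$$s_S(\mathcal D)=\mathbb E_{T\sim\tilde\mu_S}\ln\mathcal D(T)\le0 .$$

Inserting $x$ into $S$ changes the score by $p\,\mathbb E[\ln\mathcal D(T+x)-\ln\mathcal D(T-x)]$. This is at most $pL$ in absolute value.

Build a possibly infinite tree, independent of $S$, with nodes labelled by members of $\mathcal L$. The root is labelled by the uniform distribution. A node labelled $\mathcal D$ has one child for each of its tests $f$ and each sign for which

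$$\{P\in\mathcal L:\ \pm(\mathbb E_Pf-\mathbb E_{\mathcal D}f)\ge\tau\}$$

is nonempty. The child's label is the minimizer of $\mathrm{KL}(\cdot\|\mathcal D)$ over this set. Give a node of depth $j$ and label $\mathcal D$ the weight

$$2^{-(3d+2)j}\exp\big(\theta s_S(\mathcal D)/(2pL)\big).$$

Each node has at most $2^{3d+1}$ children, so the weights are summable. Sample a node in proportion to its weight. This is $\theta$-DP.

Call a node *bad* if one of its tests has $|\mathbb E_{\tilde\mu_S}f-\mathbb E_{\mathcal D}f|\ge\tau$. Then $\tilde\mu_S$ lies in the set defining one of its children. By (F1) and Pinsker's inequality, that child's score exceeds the parent's by at least $2\tau^2$. The ratio of the child's weight to the parent's is therefore at least

$$2^{-3d-2}\exp\big(\theta\tau^2/(pL)\big)=2^{-3d-2}e^{\Omega(\theta^{-2})}\ge1/\theta .$$

Distinct nodes have distinct children, so the bad nodes carry at most a $\theta$ fraction of the total weight. Every other node is accurate to $2\tau=\gamma/2$ for $\mu_S$. □

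### 4.3. A mechanism for one subsample

Fix $1\le n\le k$ and an $n$-model $\mathcal D$. Let $\Gamma(T)$ be the set of queries that are not far from $T$. Call a query $y$ *light* if $\Pr_{T\sim\mathcal D}[y\in\Gamma(T)]\le\gamma$.

A *state* consists of a distribution $\pi$ on subsets of $U$ and the following nonnegative measures, each of total mass at most 1:

- a measure $\nu$ on the light queries;
- for each $x\in U$, a measure $\nu_x^+$ on the queries near $x$;
- for each $x\in U$, a measure $\nu_x^-$ on the light queries far from $x$.

With $\phi(u)=\max(0,1-u/\theta)$, define

$$g_x(A)=\phi\big(\nu_x^+(U\setminus A)\big)\,\phi\big(\nu_x^-(A)\big),\qquad G(T,A)=\sum_{x\in T}g_x(A)-n\theta^{-2}\nu(A).$$

Thus $g_x(A)\in[0,1]$ measures how well the accepted set $A$ serves the key $x$. The state defines a mechanism on all sets $T\subseteq U$ by

$$\Pr[M(T)=A]=\pi(A)\,e^{2bG(T,A)}/Z_\pi(T),$$

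where $Z_\pi(T)$ is the normalizing sum. Inserting a key multiplies each numerator, and hence the denominator, by a number in $[1,e^{2b}]$. So $M$ is $2b$-DP, and

$$g_x(A)=0\quad\Longrightarrow\quad\Pr[M(T+x)=A]\le\Pr[M(T)=A].\tag{1}$$

**Lemma 4.2.** *There is a state with the following properties, where $T\sim\mathcal D$.*

*(E1) With the measures held fixed, $\pi$ maximizes $\mathbb E\ln Z_\pi(T)$.*

*(E2) With $M$ held fixed, the measures $\nu$, $\nu_x^-$ and $\nu_x^+$ respectively maximize $\mathbb E\,\nu(M(T))$, $\mathbb E\,\nu_x^-(M(T+x))$ and $\mathbb E\,\nu_x^+(U\setminus M(T+x))$, for all $x$.*

*Proof.* The states form a nonempty compact convex set in finite dimension. Each objective is concave in the variable being optimized, and jointly continuous in that variable and the current state. The map from a state to its set of best responses therefore has nonempty convex values and a closed graph. Kakutani's theorem [26] gives a fixed point. □

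Fix one such state for each $n$ and $\mathcal D$, and put

$$\eta(x)=\mathbb E_{T\sim\mathcal D}\,\nu_x^+(U\setminus M(T+x)).$$

For a run $A=M(T)$, let $R=\{x\in T:\nu_x^+(U\setminus A)\ge\theta\}$ be the set of *unserved* keys. These keys have $g_x(A)=0$.

The tests assigned to $\mathcal D$ are $\mathbf 1[y\in\Gamma(T)]$, $\Pr[y\in M(T)]$ and $\Pr[y\in M(T+x)]$ for all $x,y\in U$, together with

$$f_1(T)=\frac{\mathbb E|R|}{n},\qquad f_2(T)=\frac1n\,\mathbb E\sum_{x\in R}\nu_x^-(A),\qquad f_3(T)=\frac1n\sum_{x\in T}\nu_x^-(\Gamma(T)).$$

Here the expectations are over the coins of $M$, and we set $f_i(T)=0$ when $|T|>n$. There are at most $2^{3d}$ tests.

### 4.4. Encoding and decoding

**Large sets** The mechanism $\mathsf{Lines}_M(S)$ gives each key $x$ an independent uniform affine function $a_x:\mathbb F_q\to\mathbb F_q$. For $i\in\{1,\dots,82\}$ and $u\in\mathbb F_q$, it forms the group $T_{i,u}=\{x\in S:a_x(i)=u\}$ and independently draws $A_{i,u}=M(T_{i,u})$. Its output is

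$$\bigcup_{a\text{ affine}}\ \bigcap_{i=1}^{82}A_{i,a(i)} .$$

**Small sets** Let $Q_x$ be the law of the set accepted by $\mathsf F$ on $\{x\}$, conditioned on the message having length at most $4b$. By Markov's inequality, this event has probability at least $1/2$. Let $Q$ be the law obtained by decoding a uniform string of length at most $4b$ with fresh public coins, where invalid strings decode to $\emptyset$. Then $Q_x\le2^{4b+2}Q$ pointwise.

In the mechanism $\mathsf{Small}(S)$, each key $x$ is dropped with probability $\theta$, as in [1], and otherwise contributes a sample from $Q_x$. The mechanism adds $j\ge0$ samples from $Q$, choosing $j$ with probability $(1-\theta)\theta^j$. All draws are independent, and the output is the union of the samples.

**Algorithm 1** $\mathsf{Plan}(S)$, which returns a mechanism and a set of exceptional keys

1. Let $\hat s=|S|+\mathrm{Lap}(1/\theta)$. If $\hat s\le\theta^{-12}$, return $(\mathsf{Small},\emptyset)$.
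2. Let $n=\min(k,\lceil3p\hat s\rceil)$. Obtain $\mathcal D$ from Lemma 4.1, using the tests of Section 4.3.
3. With $M$ and $\eta$ determined by $n$ and $\mathcal D$, return $(\mathsf{Lines}_M,\{x\in U:\eta(x)>\sqrt\theta\})$.

**Algorithm 2** $\mathsf{Encode}(S)$

1. Set $N=\lceil8d/\alpha\rceil$ and $w(x)=0$ for all $x\in U$.
2. For each round $i=1,\dots,N$:
   - Form the classes $U_{i,j}=\{x\in U:w(x)=j\}$ for $0\le j<N$.
   - For each $j$, let $(\mathsf P_{i,j},W_{i,j})=\mathsf{Plan}(S\cap U_{i,j})$.
   - For each $j$, increase $w$ by 1 on $U_{i,j}\cap W_{i,j}$.
3. Choose one round $i$ uniformly. Output $A=\bigcup_j\mathsf P_{i,j}(S\cap U_{i,j})$, using fresh coins.

The decoder accepts the queries in $A$. Section 5.3 replaces $A$ by a short message.

## 5. Analysis

### 5.1. Error probability

We first analyse $M$ under the model. Part (iii) of the next lemma is where compression enters: if many keys were unserved, a short additional message could repair them, contradicting optimality.

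**Lemma 5.1.** *Let $T\sim\mathcal D$.*

*(i) If $y$ is light, then $\Pr[y\in M(T)]\le\theta^2$.*

*(ii) If $y$ is light and far from $x$, then $\Pr[y\in M(T+x)]\le2\theta$.*

*(iii) $\mathbb Ef_1\le 1/n+(2/\theta)(\mathbb Ef_2+\mathbb Ef_3)+8\theta$.*

*Proof.* Let $A=M(T)$. Let $A'$ be any random subset of $U$ jointly distributed with $T$, and let $\pi'$ be its marginal law. By (F2) and (E1),

$$2b\,\mathbb EG(T,A')-I(T;A')\le\mathbb E\ln Z_{\pi'}(T)\le\mathbb E\ln Z_\pi(T)\le2b\,\mathbb EG(T,A)-I(T;A).\tag{2}$$

(i) Taking $A'=\emptyset$ gives $\mathbb EG(T,A)\ge0$. Since $|T|\le n$, this forces $\mathbb E\nu(A)\le\theta^2$. By (E2), the same bound holds with $\nu$ replaced by the point mass at $y$.

(ii) A set of $\nu_x^-$-measure more than $\theta$ has $g_x=0$. Hence (1) and part (i) give

$$\mathbb E\nu_x^-(M(T+x))\le\theta+\mathbb E\nu_x^-(M(T))\le\theta+\theta^2 .$$

Apply (E2) again.

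(iii) Run $\mathsf F$ on $R$ with fresh coins. Let $A_1$ be its accepted set, and take $A'=A\cup A_1$. The public coins are independent of $(T,A)$, and the entropy of the message given these coins is at most its expected length. So $I(T;A')\le I(T;A)+b(\mathbb E|R|+1)$, and (2) yields

$$\mathbb E[G(T,A')-G(T,A)]\le\tfrac12(\mathbb E|R|+1).\tag{3}$$

For $x\in T\setminus R$ we have $g_x(A')\ge g_x(A)-\nu_x^-(A_1)/\theta$. For $x\in R$ we have $g_x(A)=0$ and

$$g_x(A')\ge1-\big(\nu_x^+(U\setminus A_1)+\nu_x^-(A)+\nu_x^-(A_1)\big)/\theta .$$

Condition on $(T,A)$. The error of $\mathsf F$ is at most $\gamma$, so $\mathbb E\nu_x^+(U\setminus A_1)\le\gamma$ for $x\in R$. Queries outside $\Gamma(T)$ are far from $R$, so $\mathbb E\nu_x^-(A_1)\le\gamma+\nu_x^-(\Gamma(T))$ and $\mathbb E\nu(A_1)\le\gamma+\nu(\Gamma(T))$.

Now average over $(T,A)$. Since $\nu$ is supported on light queries, $\mathbb E\nu(\Gamma(T))\le\gamma$. We obtain

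$$\mathbb E[G(T,A')-G(T,A)]\ge\mathbb E|R|-\frac n\theta\big(2\gamma+\mathbb Ef_2+\mathbb Ef_3\big)-2\gamma n\theta^{-2}.$$

Combine this with (3) and divide by $n/2$. □

Next we pass to the true subsample. Consider the condition

$$\max(\theta^{-2},\,2p|S|)\le n\le4p|S| .\tag{4}$$

Under (4), the Chernoff bound gives $\Pr_{\mu_S}[|T|\ge n]\le e^{-p|S|/3}\le\gamma/2$.

**Lemma 5.2.** *Assume (4), and assume that all tests of $\mathcal D$ are accurate to $\gamma$ for $\mu_S$. Let $T\sim\mu_S$.*

*(i) If $y$ is far from $S$ and $x\in S$, then $\Pr[y\in M(T)]$ and $\Pr[y\in M(T+x)]$ are at most $3\theta$.*

*(ii) If $y$ is near $x$, then $\Pr[y\notin M(T+x)]\le\eta(x)+\gamma$.*

*(iii) $\sum_{x\in S}\eta(x)=O(\theta|S|)$.*

*Proof.* A query far from $S$ never lies in $\Gamma(T)$, so by accuracy it is light. Part (i) now follows from Lemma 5.1 and accuracy. Part (ii) follows from (E2) and accuracy.

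For (iii) we use the identity

$$\mathbb E\sum_{x\in T}\psi(x,T)=p\sum_{x\in S}\mathbb E\,\psi(x,T+x),\tag{5}$$

which holds for every function $\psi$. The measure $\nu_x^-$ is supported on light queries far from $x$, so

$$\mathbb E\nu_x^-(\Gamma(T+x))=\mathbb E\nu_x^-(\Gamma(T))\le2\gamma .$$

For a run $A=M(T+x)$ with unserved set $R$, inequality (1) gives

$$\mathbb E\big[\mathbf 1[x\in R]\,\nu_x^-(A)\big]\le\mathbb E\nu_x^-(M(T))\le\theta^2+\gamma .$$

By (4) and (5), the tests $f_2$ and $f_3$ have means $O(\theta^2)$ under $\mu_S$, and hence under $\mathcal D$. By Lemma 5.1(iii), $f_1$ has mean $O(\theta)$ under $\mathcal D$, and hence under $\mu_S$.

Accuracy also gives $\mathbb E\nu_x^+(U\setminus M(T+x))\ge\eta(x)-\gamma$. So $x$ is unserved in the run $M(T+x)$ with probability at least $\eta(x)-\gamma-\theta$. Discarding the event $|T|\ge n$ and applying (5), we get

$$\sum_{x\in S}(\eta(x)-\theta-2\gamma)\le\frac np\,\mathbb E_{\mu_S}f_1=O(\theta|S|).\qquad\square$$

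A far query may be accepted by a $3\theta$ fraction of the groups, and there are far more than $1/\theta$ groups. The next lemma shows that these acceptances rarely line up, because no single key can cause them.

**Lemma 5.3.** *Under the assumptions of Lemma 5.2, $\mathsf{Lines}_M(S)$ rejects a query near $x\in S$ with probability at most $82(\eta(x)+\gamma)$. It accepts a query far from $S$ with probability $O(\sqrt\theta)$.*

*Proof.* Each group containing $x$ is distributed as $T+x$ with $T\sim\mu_S$. The first claim follows by taking $a=a_x$.

Let $y$ be far from $S$. Put $\xi=3\theta$ and $s=\xi^{1/4}$. Expand the function $f(T)=\Pr[y\in M(T)]$, for $T\subseteq S$, as

$$f(T)=\sum_{J\subseteq S}c_J\prod_{x\in J}(\mathbf 1[x\in T]-p).$$

By Lemma 5.2(i) and orthogonality under $\mu_S$,

$$c_\emptyset\le\xi,\qquad\sum_Jc_J^2\,(p(1-p))^{|J|}=\mathbb Ef^2\le\xi .$$

Also $c_{\{x\}}=\mathbb E[f\mid x\in T]-\mathbb E[f\mid x\notin T]$, so $|c_{\{x\}}|\le2\xi$.

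Fix an affine function $a$ and write $T_i=T_{i,a(i)}$. Given $T_1,\dots,T_{i-1}$, the keys join $T_i$ independently, with some probabilities $\rho_x$. Each $\rho_x$ is a function of $a_x$, so these random variables are independent, and each has mean $p$.

If $i\le2$, then $\rho_x=p$. If $i\ge3$, there are three cases.

- The key lies in at least two earlier groups. This means $a_x=a$, which has probability $p^2$.
- It lies in exactly one. Then $\rho_x=0$, since distinct affine functions agree at most once.
- It lies in none. Then $\rho_x\le p/(1-82p)\le2p$.

Hence $\operatorname{Var}\rho_x\le5p^2\le10p\cdot p(1-p)$. Now write

$$\Phi_i:=\mathbb E[f(T_i)\mid T_1,\dots,T_{i-1}]=\sum_Jc_J\prod_{x\in J}(\rho_x-p)=c_\emptyset+\Phi'+\Phi'',$$

where $\Phi'$ collects the terms with $|J|=1$ and $\Phi''$ those with $|J|\ge2$.

By orthogonality $\mathbb E(\Phi'')^2\le100p^2\xi$, so $\Pr[\Phi''>s]\le100p^2\sqrt\xi$. The terms of $\Phi'$ are independent, centered and bounded by $2\xi$, with total variance at most $\xi$. Bernstein's inequality gives $\Pr[\Phi'>s]\le e^{-1/(4\sqrt\xi)}$. Outside these two events, $\Phi_i\le3s$.

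The quantity $\Phi_i$ is determined by the earlier groups, so successive conditioning gives

$$\mathbb E\prod_{i=1}^{82}f(T_i)\,\mathbf 1[\Phi_i\le3s]\le(3s)^{82}.$$

Summing over the $q^2\le4\theta^{-20}$ choices of $a$, we find that $y$ is accepted with probability at most

$$q^2\Big((3s)^{82}+82\big(100p^2\sqrt\xi+e^{-1/(4\sqrt\xi)}\big)\Big)=O(\sqrt\theta).\qquad\square$$

**Theorem 5.4** (Error probability). *$\mathsf{Encode}$ has error at most $\alpha/2$.*

*Proof.* Let $\zeta=C_1\sqrt\theta$ for a large absolute constant $C_1$. Call a plan $(\mathsf P,W)$ *good for $S$* if $|S\cap W|\le\zeta|S|$, and $\mathsf P(S)$ errs with probability at most $\zeta$ on each query that is far from $S$ or near $S\setminus W$.

We claim that $\mathsf{Plan}(S)$ is good with probability at least $1-2\theta$. Except with probability $e^{-1/\theta}\le\theta$, the Laplace noise has absolute value at most $\theta^{-2}$. Assume this holds. If the algorithm returns $\mathsf{Small}$, then $|S|\le2\theta^{-12}$, and the error is at most $\theta+2\theta^{13}|S|\le5\theta$. Otherwise (4) holds. The claim then follows from Lemmas 4.1 and 5.3, together with Markov's inequality applied to Lemma 5.2(iii).

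So all $N^2$ plans in Algorithm 2 are good for their inputs, except with probability $2\theta N^2$. Condition on any such sequence of good plans. A far query is then accepted with probability at most $N\zeta$.

In each round, $w$ is constant on each class and increases on at most a $\zeta$ fraction of the keys of $S$ in that class. Thus $\sum_{x\in S}2^{w(x)}$ grows by a factor of at most $1+\zeta$ per round. It starts at $|S|\le2^d$, so every $x\in S$ ends with $w(x)\le d+2\zeta N$.

The final value of $w(x)$ counts the rounds in which $x$ is exceptional. A query near $x$ is therefore rejected with probability at most $d/N+3\zeta$. Both errors are at most

$$\alpha/8+(N+3)\zeta+2\theta N^2,$$

which is at most $\alpha/2$ when $c_0$ is small enough. □

### 5.2. Differential privacy

**Theorem 5.5** (Privacy). *$\mathsf{Encode}$ is $O(\Lambda B)$-DP.*

*Proof.* In $\mathsf{Lines}_M$, fix the functions $a_x$ for all $x\in U$. A key affects 82 groups, so this mechanism is $164b$-DP for every model.

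Let $P_S$ be the law of $\mathsf{Small}(S)$. Adding one more sample from $Q$ shifts the geometric count by one, which gives a law bounded pointwise by $P_S/\theta$. Since $Q_x\le2^{4b+2}Q$, and since $x$ is dropped with probability $\theta$,

$$\theta P_S\le P_{S+x}\le(1+2^{4b+2}/\theta)P_S .$$

Thus every mechanism that $\mathsf{Plan}$ can return is $O(b+\ln(1/\theta))$-DP.

$\mathsf{Plan}$ itself is $2\theta$-DP. Given the plans of earlier rounds, the classes of a round form a fixed partition of $U$. Inserting a key therefore changes the input of one call per round, and of one mechanism in step 3. The total privacy parameter is

$$2\theta N+O(b+\ln(1/\theta))=O(\Lambda B).\qquad\square$$

### 5.3. Space

We shorten the output by minimal random coding, which Shah et al. [27] used for local privacy.

**Lemma 5.6.** *An $\varepsilon$-DP filter with error $\alpha/2$ yields a $2\varepsilon$-DP filter with error $\alpha$ whose messages have fixed length $O(\varepsilon k+\log(1/\alpha))$.*

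*Proof.* Let $P_S$ be the law of the accepted set, and let $\rho_S=P_S/P_\emptyset\le e^{\varepsilon k}$. The public coins are independent samples $A_1,\dots,A_t$ from $P_\emptyset$, where $t=\lceil4e^{\varepsilon k}/\alpha^2\rceil$. Send an index $i$ with probability proportional to $\rho_S(A_i)$. This is $2\varepsilon$-DP.

Let $\bar\rho=\frac1t\sum_i\rho_S(A_i)$. For an event $\mathcal E$, let $Y=\frac1t\sum_i\rho_S(A_i)\mathbf 1[A_i\in\mathcal E]$, so that $Y\le\bar\rho$. The chosen set lies in $\mathcal E$ with probability $\mathbb E[Y/\bar\rho]$, while $P_S(\mathcal E)=\mathbb EY$. These differ by at most $\mathbb E|1-\bar\rho|\le\sqrt{e^{\varepsilon k}/t}\le\alpha/2$. □

We now prove the converse. When $\delta>0$, the whole output may reveal too much to be compressed. We instead run the mechanism on blocks, after disclosing a few keys to weaken the correlations within each block.

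**Theorem 5.7** (Privacy implies compression). *We have $B=O(\varepsilon_0^*)$ and $B=O(\Lambda\varepsilon^*_\delta)$.*

*Proof.* Let $\mathsf P(S)$ be the accepted set of an $(\varepsilon,\delta)$-DP filter with error $\alpha$. For a near pair $(x,y)$, comparing the inputs $\{x\}$ and $\emptyset$ gives $1-\alpha\le e^\varepsilon\alpha+\delta$, as in [1]. Hence

$$\varepsilon\ge\tfrac12\ln(1/\alpha).\tag{6}$$

A non-private encoder can send $n=|S|$ in unary. By (F3), it then suffices to find, for each $n\le k$, an accurate channel on $n$-element sets with small mutual information under every prior. If $\delta=0$, the law of $\mathsf P(S)$ is at most $e^{\varepsilon n}$ times that of $\mathsf P(\emptyset)$. The information is then at most $\varepsilon n$, which proves the first claim.

*Information about one key.* Let $\delta\le1/d$ and fix $T$ with $|T|<k$. Let $P$ be the law of $\mathsf P(T)$. For $x\notin T$ let $P_x$ be the law of $\mathsf P(T+x)$, and let $\bar P$ be the average of these laws.

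Split $P_x$ into $\min(P_x,e^\varepsilon P)$ and a remainder. The remainder has mass at most $\delta$ and is bounded by $2^d\bar P$. The log-sum inequality gives

$$\mathrm{KL}\big(P_x\,\|\,(P+\bar P)/2\big)\le\ln2+\varepsilon+\delta d\ln2\le\varepsilon+2 .$$

Let $\mathsf P'$ be the majority vote of $h=O(\Lambda)$ independent runs, with error at most $\alpha/(2d^2)$. By (F2), every random key $X\notin T$ satisfies

$$I(X;\mathsf P'(T+X))\le\kappa:=h(\varepsilon+2).\tag{7}$$

*The channel.* List $S$ in uniformly random order as $X_1,\dots,X_n$. If $n\le2d^2$, put $\ell=1$ and $m=0$. Otherwise put $\ell=\lfloor n/d^2\rfloor$, and choose $m\in[d\ell,(d+1)\ell)$ so that $\ell$ divides $n-m$.

Output $X_{\le m}$. Split the remaining keys into consecutive blocks of size $\ell$, and output an independent run of $\mathsf P'$ on each block. Accept a query if it is near a disclosed key or is accepted by some block. There are at most $2d^2$ blocks, so the error is at most $\alpha$.

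*Its information.* If $n\le2d^2$, then (7) bounds the information by $n\kappa$. Otherwise, note that the sequence $(X_i)$ is exchangeable under every prior. So $H_j=H(X_{j+1}\mid X_{\le j})$ is nonincreasing in $j$ and lies in $[0,d]$. Some $j\in\{0,\ell,\dots,(d-1)\ell\}$ therefore has $H_j-H_{j+\ell}\le1$.

Let $Y=(Y_1,\dots,Y_\ell)$ be a block with output $A$. Since $A$ depends on the keys only through $Y$,

$$\begin{aligned}I(Y;A\mid X_{\le m})&\le I(Y;A\mid X_{\le j})\\&\le\ell H_j-\sum_{i=1}^\ell H(Y_i\mid Y_{-i},A,X_{\le j})\\&\le\ell H_j-\ell(H_{j+\ell-1}-\kappa)\ \le\ \ell(1+\kappa).\end{aligned}$$

The third inequality uses (7) and exchangeability. The block outputs are independent given the keys, and $H(X_{\le m})\le md\le2n$. The total information is thus at most $n(3+\kappa)$. With (6), this gives $B=O(\Lambda\varepsilon)$. □

### 5.4. Tightness

The factor $\Lambda$ in Theorem 5.5 is necessary. In the following example, a non-private filter stores the few keys near the top of a tree explicitly. A private filter must hide keys on every level.

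**Theorem 5.8.** *For infinitely many $d$ there are a metric space with at most $2^d$ points and parameters $r,c,k$ such that, for all $\alpha\le1/4$ and $\delta\le1/d$,*

$$b^*=O(\log(1/\alpha))\qquad\text{and}\qquad\varepsilon^*_\delta=\Omega(\log(d/\alpha)).$$

*Proof.* By majority vote and (6), it suffices to treat $\alpha=1/4$. Let $m$ be large. Take a complete tree of depth $m$ and arity $K=2^{\lceil\sqrt m\rceil}$, and let $k=2^{O(m^{3/2})}$ be its number of non-root nodes. Two nodes are *comparable* if they are equal or one is an ancestor of the other.

Two strings in $\{0,1\}^{m^2}$ are *close* if their Hamming distance is at most $m^2/\ln^2m$. They are *apart* if it is at least $m^2/4$. Fix a graph on the strings, with loops allowed, that has two properties:

- two independent uniform strings are adjacent with probability at most $1/(100m)$;
- any two sets of $m^4$ strings have an edge between them.

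A random graph with edge probability $1/(200m)$ has the first property with probability at least $1/2$. It violates the second with probability at most $2^{2m^6}e^{-m^7/400}=o(1)$. So such a graph exists.

The points are the pairs $(v,z)$ of a node and a string, and we take $d=2m^2$. The distance between distinct points is

- $1$ if the nodes are comparable and the strings are close;
- $2$ if the strings are apart, unless the nodes are comparable and the strings are adjacent;
- $3/2$ in all other cases.

All nonzero distances lie in $[1,2]$, so this is a metric. Let $r=1$ and $c=3/2$.

*Space.* For any set $Z$ of strings, $O(m^6)$ bits suffice to decide which strings are both apart from and non-adjacent to all of $Z$. Indeed, if $|Z|<m^4$ we store $Z$. Otherwise there are fewer than $m^4$ such strings, and we store those. This *summary* decides exactly whether a query is far from a collection of keys whose nodes are comparable with its own.

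Call a node *heavy* if its subtree holds at least $m^8$ keys. There are at most $(m+1)|S|/m^8$ heavy nodes. For each, store its name, a summary of the keys at that node, and a summary of the keys at all comparable nodes. This takes $O(|S|)$ bits and answers the queries at heavy nodes.

For a non-heavy node $v$, let $\bar v$ be the highest non-heavy node on its path to the root. Let $h$ read $\lceil32\ln m\rceil$ independent random coordinates of a string. Close strings collide under $h$ with probability $1-o(1)$. Strings that are apart collide with probability at most $m^{-9}$.

Insert $(\bar v,h(z))$, for each key $(v,z)$ at a non-heavy node, into one Bloom filter with false-positive rate $1/5$. Accept a query $(v,z)$ at a non-heavy node if the Bloom filter accepts $(\bar v,h(z))$, or if the query is not far from the keys at some heavy ancestor. Near queries are rejected with probability $o(1)$. Far queries are accepted with probability at most $m^8m^{-9}+1/5\le1/4$. Hence $b^*=O(1)$.

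*Privacy.* Let $S$ contain one key $(v,z_v)$ at each non-root node, with independent uniform strings $z_v$. Let $A$ be the accepted set of an $(\varepsilon,\delta)$-DP filter with error $1/4$. Let $f_v(z)$ be the fraction of leaves $v'$ in the subtree of $v$ with $(v',z)\in A$. Norms and means of functions are taken over uniform $z$.

Along a random path from the root to a leaf, $f_v$ is a martingale with values in $[0,1]$. So at some depth, a uniform node $v$ and its parent $u$ satisfy $\mathbb E\|f_v-f_u\|_2^2\le1/m$. From now on, $v$ is uniform at that depth.

Let $\mathcal N$ be the noise operator that flips each bit with probability $1/(2\ln^2m)$. A noisy copy of $z_v$ is close to $z_v$ with probability $1-o(1)$. A uniform query at a leaf is far from $S$ except with probability $ke^{-m^2/8}+1/100$. Therefore

$$\mathbb E\,\mathcal Nf_v(z_v)\ge0.75-o(1),\qquad\mathbb E\operatorname{mean}(f_u)\le0.26+o(1).\tag{8}$$

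The operator $\mathcal N$ multiplies Fourier coefficients of degree above $\ln^3m$ by at most $1/m$. The remaining characters span a space of dimension $e^{O(\ln^4m)}$. Take a $(1/m)$-net of its unit ball and clip the functions to $[0,1]$. This gives a family $\mathcal G$ with $\ln|\mathcal G|=o(K)$ that approximates $\mathcal Nf$ to within $2/m$ in $L_2$, for every $[0,1]$-valued $f$.

Choose such an approximation $g_u\in\mathcal G$ of $\mathcal Nf_u$, as a function of $A$. Apply Hoeffding's inequality to the $K$ strings at the children of $u$, with a union bound over $\mathcal G$. This gives

$$\mathbb E\,g_u(z_v)\le\mathbb E\operatorname{mean}(g_u)+o(1)\le0.26+o(1).\tag{9}$$

On the other hand, $\mathbb E\|\mathcal Nf_v-g_u\|_1\le m^{-1/2}+2/m\le2m^{-1/2}$. Replacing the key at $v$ by a fresh one takes one deletion and one insertion. It makes $A$ independent of $z_v$ without changing the law of $A$. Privacy therefore gives

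$$\mathbb E\,|\mathcal Nf_v(z_v)-g_u(z_v)|\le2e^{2\varepsilon}m^{-1/2}+(1+e^\varepsilon)\delta .$$

By (8) and (9), the left side is at least $0.49-o(1)$. Thus $\varepsilon\ge\frac14\ln m-O(1)=\Omega(\log d)$. □

### 5.5. Main result

**Theorem 5.9** (Main result). *Consider any proximity problem on at most $2^d$ points, with $d\ge4$ and capacity $k$. Let $0<\alpha\le1/4$ and $0\le\delta\le1/d$. Put $B=b^*+\ln(1/\alpha)$ and $\Lambda=1+\ln d/\ln(1/\alpha)$. The following hold with absolute constants.*

*(i) There is an $O(\Lambda B)$-DP filter with error $\alpha$ and messages of $O(\Lambda Bk)$ bits.*

*(ii) $\varepsilon_0^*=\Omega(B)$ and $\varepsilon^*_\delta=\Omega(B/\Lambda)$.*

*(iii) If $\alpha\le1/d$, then $\varepsilon^*_0$ and $\varepsilon^*_\delta$ are both $\Theta(b^*+\log(1/\alpha))$.*

*Moreover, for infinitely many $d$ there is a metric proximity problem with $\varepsilon_\delta^*=\Theta(\Lambda B)$ for all $\alpha\le1/4$ and $\delta\le1/d$.*

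*Proof.* Part (i) combines Theorems 5.4 and 5.5 with Lemma 5.6. Part (ii) is Theorem 5.7. Part (iii) follows because $\varepsilon^*_\delta\le\varepsilon_0^*$, and $\Lambda\le2$ when $\alpha\le1/d$. The last statement follows from (i) and Theorem 5.8, where $\Lambda B=\Theta(\log(d/\alpha))$. □

**Comparison with prior work** Patel et al. [1] match privacy and space for exact membership, with nearly sharp constants and fast algorithms. Part (iii) extends the match, up to constants, to every proximity problem when $\alpha\le1/d$. It needs neither the signature nor the bound on the number of candidates that [2] requires for each new metric.

The theorem also gives a form of the term $\Omega(k\varepsilon)$ in the space bound conjectured in [2]. Suppose that $\alpha\le1/d$ and that $\varepsilon^*_0$ exceeds a large constant times $\log(1/\alpha)$. Then every filter with error $\alpha$, private or not, uses $\Omega(\varepsilon_0^*(|S|+1))$ expected bits on some set with $|S|\le k$. We do not address the term $kr^2/d$ of that conjecture, and we do not evaluate $b^*$ for Hamming space.

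## 6. Future work

### 6.1. Efficiency

Our construction manipulates distributions on all subsets of $U$ and uses a fixed-point theorem. We do not know whether an efficient non-private filter always has an efficient private counterpart with comparable parameters.

### 6.2. Sharper equivalences

Our constants are large, and it would be interesting to know when $\varepsilon_0^*=(1+o(1))\,b^*\ln2$. In Theorem 5.8 we have $\log d=\Theta(\log\log k)$, which leaves open whether $\log\log k$ can replace $\log d$ in general. We also do not know whether the factor $\Lambda$ is needed in Theorem 5.9(ii).

## 7. Conclusion

On a universe of at most $2^d$ points with $\alpha,\delta\le1/d$, the optimal privacy parameter of a set representation equals its optimal non-private bits per key plus $\log(1/\alpha)$, up to absolute constants. At constant error, privacy can cost a further factor of order $\log d$, and never more. If running time is set aside, finding the best private filter at small error is therefore a question about compression alone.
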